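# Excited States of Large Systems: Collapse of Disjoint Local Networks and a Size-Intensive Nested Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a large system, the error in a variational total energy exceeds the excitation energies. Excited-state variational Monte Carlo (VMC) must then rely on a cancellation of errors between states. We show that overlap penalties, natural excited states and nested low-rank approximation (NestedLoRA) can all lose this cancellation when each state has its own network.

For a finite-range Hamiltonian on $N$ cells and independently initialized local ansatzes, training with exact gradients reproduces $K$ independent ground-state runs, with high probability and for a time of order $\log N$. Global minimization also fails. Take a molecule with $N$ non-interacting spectators, and an accurate product ansatz whose best spectator state is not unique. Then every computed excitation energy tends to zero exponentially in $N$, provided the overlap weights grow subexponentially. Helium with a wide one-hidden-layer network is an example.

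We then give a remedy, *tied NestedLoRA*, which obtains every state from one ground-state network by a unitary on at most $m$ cells. For bounded finite-range interactions, its excitation energies have error $O(\beta+\eta(m+\log\frac1\eta))$, uniformly in $N$, once this quantity is small. Here $\eta$ is the local infidelity of the ground-state network, and $\beta$ is the error with which the unitaries create the exact excitations. For localized excitations of gapped systems, $\beta$ can be made to decay faster than any power of $m$.

## 1 Introduction

Neural-network VMC now computes the lowest states of atoms and small molecules to chemical accuracy. Larger systems raise a new difficulty. An ansatz with a fixed error per atom has a total-energy error proportional to the number of atoms, while an excitation energy stays of order one. A useful method must be *size-intensive*: distant matter should not change the computed excitation energy of a molecule [8].

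Three objectives are in use. Penalty-based methods [3–6] add squared overlaps to the energies. Natural excited states VMC (NES-VMC) [7] minimizes the trace of the Hamiltonian on the span of the ansatzes. NestedLoRA-VMC, introduced by Jeong, Ryu, Yun and Wornell [1], fits a low-rank approximation with $K$ disjoint networks. Jeong et al. prove that its minimizers over all functions recover the lowest eigenstates. They name molecular systems as the next step and note that reference values become less reliable as systems grow.

Guarantees over all functions do not address an error that grows with the system. In that regime, two approximations of the *same* state can be almost orthogonal, because their small local differences multiply. This effect is classical [10]. We determine what it does to the three objectives, and how to prevent it.

**Contributions.**

- *Training decouples.* For finite-range Hamiltonians and independently initialized local ansatzes, the gradient flow of each objective follows $K$ independent ground-state runs up to time $c\log N$. For non-interacting fragments with two distinct nondegenerate local minima, the coupling stays exponentially small forever (Theorem 3.1).
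- *Global minimizers collapse.* With non-interacting spectators and an accurate product ansatz that has two optimal spectator states, all excitation energies vanish as $N\to\infty$ (Theorem 3.2). We verify the hypothesis for helium (Proposition 3.3).
- *Other objectives share the obstruction.* If the spectator ansatz breaks a symmetry, the matrices of $1$, $H$ and $H^2$ cannot distinguish a gapped molecule from a degenerate one, except at exponential precision (Theorem 3.4).
- *Tying the networks restores size-intensivity.* For bounded finite-range interactions, Theorem 4.1 bounds the error of tied NestedLoRA by local errors alone. It needs no spectral gap, and the ground-state network is arbitrary. Proposition 4.3 gives a counterpart for non-interacting molecules in the continuum.

**Organization.** Section 2 states the objectives and two models of a large system. Section 3 presents the collapse results, Section 4 the remedy, and Section 5 the limitations. Related work and all proofs are in the appendix.

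## 2 Preliminaries

Let $H$ have lowest eigenpairs $(\varphi_k,E_k)$ and excitation energies $\omega_k:=E_k-E_1$. The number of states $K\ge2$ is fixed. All ansatzes are normalized, and we write

$$E(\psi):=\langle\psi|H\psi\rangle,\qquad \mathsf S_{k\ell}:=\langle\psi_k|\psi_\ell\rangle,\qquad \mathsf H_{k\ell}:=\langle\psi_k|H\psi_\ell\rangle .$$

Positive constants $c,C$ may change from line to line and never depend on $N$.

### 2.1 Prior objectives for excited states

**(1) Penalty-based methods.** The sequential form chooses $\psi_k$ to minimize

$$E(\psi_k)+\sum_{\ell<k}w_{k\ell}|\mathsf S_{k\ell}|^2,\qquad w_{k\ell}\ge0. \tag{1}$$

The joint form minimizes the sum of (1) over $k$. Both report the energies $E(\psi_k)$.

**(2) NES-VMC.** This method minimizes $\operatorname{tr}(\mathsf S^{-1}\mathsf H)$. It reports the *Ritz values*, the eigenvalues of $\mathsf S^{-1}\mathsf H$.

**(3) NestedLoRA.** This method approximates $E_{\rm ref}-H$ by $\sum_k\lambda_k|\psi_k\rangle\langle\psi_k|$. Minimizing its order-$k$ objective over $\lambda_k\ge0$ gives the rule [1, Appendix D.4]

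$$\psi_k\in\arg\max q_k,\qquad \lambda_k=q_k(\psi_k)_+,\qquad q_k(\psi):=E_{\rm ref}-E(\psi)-\sum_{\ell<k}\lambda_\ell|\langle\psi_\ell|\psi\rangle|^2 . \tag{2}$$

It reports $E(\psi_k)$ or $E_{\rm ref}-\lambda_k$. Rule (2) is the case $w_{k\ell}=\lambda_\ell$ of (1), and the per-network shifts of [1] only change these weights.

### 2.2 Two models of a large system

**The spectator model.** This is the usual test of size-intensivity, and it allows continuum Coulomb Hamiltonians. A molecule $A$ is accompanied by $N$ identical, non-interacting spectators:

$$H=h_A+\sum_{i=1}^Nh_i .$$

We shift each ground-state energy to zero. The lowest $K$ levels $0=\omega_1<\omega_2\le\dots\le\omega_K$ of $h_A$ are discrete. Each $h_i$ is a copy of an operator $h$ with a simple ground state and a gap $\Gamma>\omega_K$. The lowest $K$ levels of $H$ are therefore $\omega_1,\dots,\omega_K$ for every $N$.

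The ansatz consists of the products $a\otimes u_1\otimes\dots\otimes u_N$. The factor $a$ is any unit vector in the span of the lowest $K$ eigenfunctions $a_1,\dots,a_K$ of $h_A$, so the molecule is represented exactly. Each $u_i$ lies in a set $\mathcal M$ of unit vectors that is compact in the graph norm of $h$. The error per spectator is

$$\varepsilon:=\min_{u\in\mathcal M}\langle u|hu\rangle .$$

**The cell model.** This model allows interactions. The Hilbert space is a tensor product over $N$ cells $x\in\Lambda\subset\mathbb Z^d$, with the $\ell^\infty$ distance. The Hamiltonian is $H=\sum_xh_x$, where $h_x$ acts on the cells within distance $R$ of $x$.

We write $\rho_Y(\psi)$ for the reduced state on a set $Y$ of cells, and $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity.

## 3 Collapse of disjoint networks

### 3.1 Training dynamics

In the cell model, give each cell $p$ parameters $\theta_x$ on a torus. Bounded weights fit this convention through $w=B\sin\theta$. We call $\psi_\theta$ a *local ansatz* if the following hold with constants $L,\alpha>0$.

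- **(A1) Locality.** $\rho_Y(\psi_\theta)$ depends only on the parameters within distance $R$ of $Y$. It factorizes over sets at distance greater than $2R$.
- **(A2) Smoothness.** The vectors $\psi_\theta$ and $h_x\psi_\theta$ are $C^2$ in $\theta$, and their partial derivatives of orders $0,1,2$ have norm at most $L$.
- **(A3) Nondegeneracy.** For every cell $x$, state $\sigma$ and $\tau>0$, a uniformly random $\theta$ satisfies $\|\rho_x(\psi_\theta)-\sigma\|_1\le\tau$ with probability at most $L\tau^\alpha$.

The main examples are one smooth network per non-interacting fragment ($R=0$), and constant-depth circuits with bounded $h_x$. Condition (A3) says that the parameters move the state of each cell.

Ground-state training is the flow $\dot\theta=b(\theta):=-G(\theta)\nabla E(\psi_\theta)$, with a preconditioner $G$. We assume that $b$ is $C^1$ and that $\|G\|_{\rm op}$, $\|b\|_\infty$ and $\|Db\|_{\rm op}$ are at most $L$. For $G=I$ this follows from (A1) and (A2), after enlarging $L$. Training of $K$ disjoint networks is the flow

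$$\dot\theta_k=b(\theta_k)-G(\theta_k)\nabla_{\theta_k}P_k . \tag{3}$$

For penalty-based methods and NestedLoRA, $P_k=\sum_{\ell\ne k}w_{k\ell}(t)|\mathsf S_{k\ell}|^2$. The weights may be adaptive, are held fixed under differentiation, and satisfy $|w_{k\ell}|\le N^L$. For NES-VMC, $P_k=\operatorname{tr}(\mathsf S^{-1}\mathsf H)-\operatorname{tr}\mathsf H$.

**Theorem 3.1 (Training decouples).** *Let the ansatz be local. Let $\theta_1(0),\dots,\theta_K(0)$ be independent, each with density at most $L^N$ relative to the uniform law. Let $\bar\theta_k(t)$ be the ground-state run started at $\theta_k(0)$. The following hold for all large $N$.*

*(a) With probability at least $1-e^{-N}$,*

$$\|\theta_k(t)-\bar\theta_k(t)\|_2\le e^{-\sqrt N}\qquad\text{for all }k\text{ and all }t\le c\log N .$$

*On this event, the reported energies agree with those of the $K$ ground-state runs to within $e^{-\sqrt N}$, up to ordering.*

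*(b) Suppose that $R=0$ and $G=I$, and that all cells but one are identical, with independent uniform initial parameters. Suppose that the energy of such a cell has two nondegenerate local minima representing different states. Then, with probability at least $1-e^{-cN}$, we have $\|\nabla_{\theta_k}P_k\|_2\le e^{-cN}$ for all $k$ and all $t\ge0$.*

The initial laws may differ, so the networks may start in fixed-size boxes around different pretraining targets. In part (a), the term that should keep them from all descending to the ground state has almost no effect.

### 3.2 Global minimizers

A better optimizer need not help. In the spectator model, say that $\mathcal M$ has a *tie* if two vectors $u,v\in\mathcal M$ both have energy $\varepsilon$ and $s:=|\langle u|v\rangle|<1$. Put $\kappa:=(1+s)/2<1$.

**Theorem 3.2 (Global minimizers collapse).** *Consider the spectator model with a tie.*

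*(a) Let all overlap weights lie in $[0,w]$. For NestedLoRA with $E_{\rm ref}>N\varepsilon$, this holds with $w=E_{\rm ref}-N\varepsilon$. At every sequential or joint global minimizer, all reported energies lie in*

$$[\,N\varepsilon,\ N\varepsilon+K^2w\kappa^N\,].$$

*(b) Let $K\varepsilon\le\Gamma/12$. For large $N$, the infimum of the NES-VMC objective lies in $[KN\varepsilon,\,KN\varepsilon+e^{-cN}]$. If a tuple has objective at most $KN\varepsilon+\zeta$ with $\zeta<\Gamma/12$, then all its Ritz values lie within $\zeta+2\sqrt{\Gamma N\zeta}$ of $N\varepsilon$.*

*Hence all computed excitation energies tend to zero exponentially in $N$, provided $w=e^{o(N)}$ in (a).*

The ansatz contains the tuple $a_k\otimes u^{\otimes N}$, whose excitation energies are exact. Each objective prefers $K$ approximations of the ground state that differ in their spectator errors.

The proof of (a) does not need an exact tie. If $n$ spectators each have a second state of energy at most $\varepsilon+\delta$, with overlap at most $s$ with a minimizer, it gives an interval of length $Kn\delta+K^2w\kappa^n$.

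Exact ties occur at arbitrarily high accuracy. Let $h$ be the helium Hamiltonian for two electrons of opposite spin, and put $z:=(\mathbf r_1,|\mathbf r_1|,\mathbf r_2,|\mathbf r_2|)\in\mathbb R^8$. Let $\mathcal M_n$ consist of the normalizations of

$$e^{-|\mathbf r_1|-|\mathbf r_2|}\Big(c_0+\sum_{j=1}^nc_j\tanh(w_j\cdot z+b_j)\Big), \tag{4}$$

where $|c_j|,|b_j|,\|w_j\|_2\le n$ and the $L^2$ norm of (4) is at least $1/n$.

**Proposition 3.3 (Helium).** *The error $\varepsilon$ of $\mathcal M_n$ tends to zero as $n\to\infty$. There is an $\varepsilon_0>0$, independent of $n$, such that no $u\in\mathcal M_n$ of energy below $\varepsilon_0$ spans a rotation-invariant line. In particular, $\mathcal M_n$ has a tie for all large $n$.*

### 3.3 Other objectives

One might add variances or change the form of the penalty. Such objectives depend on a tuple only through its *moment matrices* $\mathsf S$, $\mathsf H$ and $[\langle H\psi_k|H\psi_\ell\rangle]_{k\ell}$.

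Let $\mathcal D_N$ be the set of moment matrices attained in the spectator model. Define $\mathcal D_N'$ in the same way for the molecule $h_A\otimes I_K$, with molecular factors $a\otimes e_j$, where $e_1,\dots,e_K$ is the standard basis of $\mathbb C^K$. This second molecule has a $K$-fold degenerate ground level.

**Theorem 3.4 (Moment matrices do not detect the gap).** *Let a compact group of unitaries commute with $h$ and preserve $\mathcal M$. Suppose that no element of $\mathcal M$ spans an invariant line. Then $\mathcal D_N\subset\mathcal D_N'$. For large $N$, every point of $\mathcal D_N'$ lies within $e^{-cN}$ of a point of $\mathcal D_N$ with the same diagonal entries.*

The hypothesis holds for the helium networks of energy at most $\varepsilon_0/2$.

Consider any objective that is $e^{o(N)}$-Lipschitz on $\mathcal D_N'$. Suppose that a minimizer for the degenerate molecule correctly has $K$ equal energies. By Theorem 3.4, the gapped molecule then has a tuple with $K$ equal energies that is optimal up to an exponentially small error. A robust remedy must therefore use other information, or restrict how the networks may differ.

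## 4 Proposed method: tied NestedLoRA

### 4.1 The objective

Take the cell model with finite-dimensional cells and $\|h_x\|\le1$. Let $\psi_0$ be a trained ground-state network of any architecture; we do not assume (A1)–(A3). Let $\mathcal U$ be a compact family of unitaries, each acting on at most $m$ cells. These cells need not be adjacent, and they may vary within the family.

Fix $\Omega>\omega_K$. *Tied NestedLoRA* is rule (2) with

$$E_{\rm ref}=E(\psi_0)+\Omega,\qquad \psi_k=U_k\psi_0,\quad U_k\in\mathcal U .$$

It reports $\hat\omega_k:=\Omega-\lambda_k$. Write $\mu_k:=\Omega-\omega_k$ for the target value of $\lambda_k$.

Each amplitude of $U\psi_0$ is a linear combination of amplitudes of $\psi_0$, with a number of terms independent of $N$. The Born-sampling estimators of [1] therefore apply. For a constant-depth circuit, retraining the gates in a few cells is an operation of this kind.

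### 4.2 A size-intensive guarantee

Two errors enter the bound.

- **Local infidelity.** Let $Y(U)$ be the set of cells within distance $2R$ of the support of $U$. Choose $\eta\in(0,\frac12]$ such that $1-F(\rho_Y(\psi_0),\rho_Y(\varphi_1))\le\eta$ whenever $Y$ is a union of at most $K$ sets $Y(U)$. Such a union has at most $Km(4R+1)^d$ cells.
- **Excitation error.** Choose $\beta$ such that every unit $\chi\in\operatorname{span}(\varphi_1,\dots,\varphi_K)$, after multiplication by a phase, admits a $U\in\mathcal U$ with $\|(1+H-E_1)^{1/2}(U\varphi_1-\chi)\|^2\le\beta$.

The second quantity does not involve $\psi_0$. With $\nu:=(2R+1)^d$, put

$$M:=\max\{\Omega,\ 4\nu^2(m+\lceil\log_2(1/\eta)\rceil)\},\qquad \Delta:=11M\eta+2\beta+4K\Omega(8\eta+\beta).$$

**Theorem 4.1 (Size-intensive variational principle).** *In the setting of Section 4.1, the following hold for every $N$.*

*(a) For arbitrary $U_1,\dots,U_K\in\mathcal U$, optimal or not, the numbers $\lambda_k=q_k(U_k\psi_0)_+$ satisfy*

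$$\sum_{\ell\le k}\lambda_\ell^2\le\sum_{\ell\le k}(\mu_\ell+7M\eta)^2,\qquad k=1,\dots,K .$$

*(b) If each $U_k$ maximizes $q_k$ and $\Delta\le\mu_K$, then*

$$-\frac{2K\Omega}{\mu_K}\,\Delta\ \le\ \hat\omega_k-\omega_k\ \le\ \Delta,\qquad k=1,\dots,K .$$

Part (a) limits how far the excitation energies can be underestimated at any stage of training, and it does not involve $\beta$. Part (b) shows that the extensive error cancels. The total-energy error of $\psi_0$ may be proportional to $N$, and its overlap with $\varphi_1$ may be exponentially small.

Up to a logarithm, the bound is linear in $\eta$, whereas a general local observable has error of order $\sqrt\eta$. The usual second-order accuracy of a variational energy thus survives with a local error in place of the global one. The operator shift proposed in [1] to improve conditioning has a second role here: it keeps $\Omega$ independent of $N$.

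### 4.3 Localized excitations and the spectator model

The excitation error is small for localized excitations of a gapped system.

**Proposition 4.2.** *In the setting of Section 4.1, let $\omega_2\ge\gamma$ and $\omega_{K+1}-\omega_K\ge\gamma$ for some $\gamma>0$. Let $\Pi$ project onto $\operatorname{span}(\varphi_1,\dots,\varphi_K)$. Suppose that every unit vector in this span equals $\Pi A\varphi_1$ for an operator $A$ on a fixed set $X$ of cells, with $\|A\|\le L$.*

*Let $\mathcal U$ consist of all unitaries on the cells within distance $2\ell$ of $X$, where $\ell\ge1$. Then one can take $\beta\le C_j\ell^{-j}$ for every $j$, with $C_j$ depending only on $j,\gamma,L,|X|,\Omega,R,d$.*

Tying also repairs the continuum examples of Section 3.2.

**Proposition 4.3.** *In the spectator model, let $u\in\mathcal M$ have energy $\varepsilon$. Apply (2) with $E_{\rm ref}=N\varepsilon+\Omega$ and $\Omega>\omega_K$, allowing each network to differ from $u$ on at most $m$ spectators of its choice. If $Km\varepsilon\le\mu_K$, then for every $N$*

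$$0\le\omega_k-\hat\omega_k\le\frac{2K^2\Omega}{\mu_K}\,m\varepsilon .$$

*If $\mathcal M$ has a tie, then $\hat\omega_k\le K\Omega\kappa^m$ for every $m\le N$.*

The error is thus governed by the number of fragments on which the networks may differ. Disjoint networks are the case $m=N$.

## 5 Conclusion

In a large system, a small overlap need not indicate an excitation. Under the hypotheses of Section 3, this disables the three excited-state objectives both during training and at their global minimizers. Jeong et al. [1] compare shared and disjoint networks by computational cost. Our results show that sharing can also decide whether the answer is correct. For bounded finite-range interactions, a locally accurate ground state and locally created excitations give accurate excitation energies at every system size.

**Limitations.** The collapse results are asymptotic and do not conflict with the atomic results of [1]. In the spectator model, Proposition 4.3 with $m=N$ shows that NestedLoRA with fixed $\Omega$ is accurate while $N\varepsilon$ is small.

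Theorem 3.1 assumes exact gradients and a local ansatz. It does not cover global attention, and we do not analyze the shared backbones of [7, 12].

Theorem 4.1 takes the local accuracy of $\psi_0$ as an input, and part (b) assumes global maximization over $\mathcal U$. The theorem does not cover long-range Coulomb interactions between cells. For delocalized excitations, $\beta$ need not be small.

## References

1. M. Jeong, J. J. Ryu, S.-Y. Yun, G. W. Wornell. Variational Monte Carlo for quantum excited states via nested low-rank approximation. arXiv:2611.21434, 2026.
2. J. J. Ryu, X. Xu, H. S. M. Erol, Y. Bu, L. Zheng, G. W. Wornell. Operator SVD with neural networks via nested low-rank approximation. *ICML*, 2024.
3. S. Pathak, B. Busemeyer, J. N. B. Rodrigues, L. K. Wagner. *J. Chem. Phys.* 154, 034101, 2021.
4. M. T. Entwistle, Z. Schätzle, P. A. Erdman, J. Hermann, F. Noé. *Nat. Commun.* 14, 274, 2023.
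5. W. A. Wheeler, K. G. Kleiner, L. K. Wagner. *Electron. Struct.* 6, 025001, 2024.
6. P. B. Szabó, Z. Schätzle, M. T. Entwistle, F. Noé. *J. Chem. Theory Comput.* 20, 7922, 2024.
7. D. Pfau, S. Axelrod, H. Sutterud, I. von Glehn, J. S. Spencer. *Science* 385, eadn0137, 2024.
8. H. Koch, H. J. Aa. Jensen, P. Jørgensen, T. Helgaker. *J. Chem. Phys.* 93, 3345, 1990.
9. J. A. R. Shea, E. Neuscamman. Size consistent excited states via algorithmic transformations between variational principles. arXiv:1708.09805, 2017.
10. J. H. Van Vleck. *Phys. Rev.* 49, 232, 1936; W. Kohn. *Rev. Mod. Phys.* 71, 1253, 1999.
11. J. Haegeman, S. Michalakis, B. Nachtergaele, T. J. Osborne, N. Schuch, F. Verstraete. Elementary excitations in gapped quantum spin systems. *Phys. Rev. Lett.* 111, 080401, 2013.
12. N. Gao, T. Grutschus, F. Noé, S. Günnemann. Excited Pfaffians. arXiv:2603.14515, 2026.
13. R. P. Feynman. *Phys. Rev.* 94, 262, 1954; D. J. Rowe. *Rev. Mod. Phys.* 40, 153, 1968.
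14. A. Uhlmann. *Rep. Math. Phys.* 9, 273, 1976.
15. C. A. Fuchs, J. van de Graaf. *IEEE Trans. Inf. Theory* 45, 1216, 1999.
16. K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 251, 1991.
17. H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5, 589, 1992.
18. S. Bravyi, M. B. Hastings, F. Verstraete. *Phys. Rev. Lett.* 97, 050401, 2006.
19. B. Nachtergaele, R. Sims. Locality estimates for quantum spin systems. arXiv:0712.3318, 2007; M. B. Hastings, T. Koma. *Commun. Math. Phys.* 265, 781, 2006.
20. I. Arad, T. Kuwahara, Z. Landau. *J. Stat. Mech.* 033301, 2016.

## A Related work

**Size consistency of variational principles.** The closest negative result is due to Shea and Neuscamman [9]. They prove that analytic single-state objectives of $\langle H\rangle$ and $\langle H^2\rangle$ cannot both select an excited state and be size-consistent. We adopt their test with product ansatzes on separated fragments. Their theorem does not cover objectives with several states and overlaps. These are the subject of Theorems 3.2 and 3.4, where the entire excitation energy is lost.

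**Multi-state objectives.** The optimality guarantees of [1, 2, 5, 7] concern ansatzes that can represent the eigenstates. Gao et al. [12] share most parameters between states to reduce cost. The decay of many-body overlaps with system size is known as the Van Vleck catastrophe [10].

**Excitations from a common ground state.** Applying operators to one reference state is an old idea [13], and it underlies size-intensive coupled-cluster response theory [8]. Haegeman et al. [11] prove that isolated excitations with nonzero local spectral weight can be approximated by sums of local operators on the exact gapped ground state. Proposition 4.2 adapts their energy filter. Theorem 4.1 concerns an inexact reference state. We know of no earlier bound for it that is uniform in $N$ and nearly linear in the local infidelity. The energy-tail estimate in its proof is of the type studied in [20].

## B Deferred proofs

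We use three known facts.

- **(F1)** For unit vectors, $|\langle a|b\rangle|\le F(\rho_Y(a),\rho_Y(b))$. In finite dimensions, some unitary $V$ on the complement of $Y$ makes $\langle a|Vb\rangle$ equal to this fidelity [14].
- **(F2)** Fidelity is multiplicative over tensor products, and $1-F\le\frac12\|\rho-\sigma\|_1\le\sqrt{1-F^2}$ [15].
- **(F3)** Let $B$ be self-adjoint and bounded above. Let its $k$ largest eigenvalues $b_1,\dots,b_k$ be positive and lie above its essential spectrum. Then, for all $f_1,\dots,f_k$ in its domain [1, Lemma D.1],
$$-2\sum_\ell\langle f_\ell|Bf_\ell\rangle+\sum_{i,\ell}|\langle f_i|f_\ell\rangle|^2\ge-\sum_\ell b_\ell^2 .$$

### B.1 Proof of Theorem 3.1

Fix a maximal set $\Lambda'\subset\Lambda$ with pairwise distances greater than $2R$. Then $|\Lambda'|\ge N/(4R+1)^d$. Call $\theta,\theta'$ *$(n,\tau)$-separated* if $\|\rho_x(\psi_\theta)-\rho_x(\psi_{\theta'})\|_1\ge\tau$ for at least $n$ cells of $\Lambda'$.

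**Lemma B.1.** *If $\theta,\theta'$ are $(n,\tau)$-separated, then $\langle\psi_\theta|\psi_{\theta'}\rangle$, its first partial derivatives, and $N^{-1}\langle\psi_\theta|H\psi_{\theta'}\rangle$ have modulus at most $Ce^{-n\tau^2/16}$.*

*Proof.* Both reduced states on the $n$ cells are products, by (A1). Facts (F1) and (F2) bound the overlap by $e^{-n\tau^2/8}$.

Varying one parameter changes the state of at most one cell of $\Lambda'$. Along the whole coordinate circle, the overlap $f$ therefore satisfies $|f|\le e^{-(n-1)\tau^2/8}$ and $|f''|\le L$. The inequality $\|f'\|_\infty\le2(\|f\|_\infty\|f''\|_\infty)^{1/2}$ bounds the derivative.

For a term $h_x$, discard the boundedly many cells within distance $3R$ of $x$. By (A1), the reduced state of $h_x\psi_{\theta'}$ on the remaining cells is $\|h_x\psi_{\theta'}\|^2$ times that of $\psi_{\theta'}$. Apply (F1) and (F2) again and sum over $x$. ∎

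Suppose that all pairs of networks are $(n,\tau)$-separated and that $n\tau^2$ is large. Then

$$\|\nabla_{\theta_k}P_k\|_2\le N^Ce^{-n\tau^2/16}. \tag{5}$$

For overlap terms this is immediate. For NES-VMC, write $P_k=\operatorname{tr}((\mathsf S^{-1}-I)\mathsf H)$. The lemma bounds $\mathsf S-I$ and its derivatives, while $\mathsf H$ and its derivatives are $O(N)$.

*Proof of (a).* Put $\tau=N^{-1/8}$ and $n=|\Lambda'|/2$.

*The independent runs stay separated.* Since $|\operatorname{div}b|\le pLN$, the density of $\bar\theta_k(t)$ is at most $L^Ne^{pLNt}$. Fix $\ell\ne k$ and condition on $\bar\theta_\ell(t)$. For uniform $\theta$, the events

$$\|\rho_x(\psi_\theta)-\rho_x(\psi_{\bar\theta_\ell(t)})\|_1\le3\tau,\qquad x\in\Lambda',$$

involve disjoint sets of parameters and are independent. By (A3), the probability that at least half of them occur is at most

$$2^{|\Lambda'|}\big(L(3\tau)^\alpha\big)^{|\Lambda'|/2}\le e^{-c_1N\log N}.$$

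Choose $c$ with $pLc\le c_1/2$. At each time $t\le c\log N$, the pair then fails to be $(n,3\tau)$-separated with probability at most $L^Ne^{-(c_1/2)N\log N}$.

Take a union bound over all pairs and over a time grid of spacing $1/N$. Each one-cell state moves at bounded speed. So, with probability at least $1-e^{-N}$, all pairs of ground-state runs are $(n,2\tau)$-separated throughout $[0,c\log N]$.

*The coupled run follows them.* As long as $\|\theta_k-\bar\theta_k\|_2\le1/N$ for all $k$, the coupled networks are $(n,\tau)$-separated. Equation (5) and Grönwall's inequality give

$$\|\theta_k(t)-\bar\theta_k(t)\|_2\le te^{Lt}N^Ce^{-c_2N^{3/4}}\le e^{-c_3N^{3/4}} .$$

The distance therefore never reaches $1/N$ on this interval. The energy is $C\sqrt N$-Lipschitz in $\theta$, and Lemma B.1 bounds the off-diagonal entries of $\mathsf S$ and $\mathsf H$. This proves the claim for all reported energies, including the eigenvalues of $\mathsf S^{-1/2}\mathsf H\mathsf S^{-1/2}$.

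*Proof of (b).* Choose small closed balls $B_1,B_2$ around the two minima. On their boundaries, the negative energy gradient has inward component at least some $c_0>0$. States from different balls have trace-norm distance at least a fixed $\tau>0$.

By Hoeffding's inequality, the following holds with probability at least $1-e^{-cN}$. For each pair $k<\ell$, at least $c'N$ cells start with network $k$ inside $B_1$ and network $\ell$ inside $B_2$. While these parameters stay in their balls, (5) bounds the coupling by $e^{-cN}<c_0$. Hence none of them can leave. ∎

### B.2 Proof of Theorem 3.2

*Proof of (a).* Let $\Psi$ have molecular factor $a_1$, with each spectator independently equal to $u$ or $v$ with probability $\frac12$. Then $E(\Psi)=N\varepsilon$, the least energy in the ansatz. The operator $\frac12(|u\rangle\langle u|+|v\rangle\langle v|)$ has norm $\kappa$. Hence

$$\mathbb E\,|\langle\psi|\Psi\rangle|^2\le\kappa^N\quad\text{for every unit vector }\psi. \tag{6}$$

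Whatever the earlier states are, some value of $\Psi$ makes (1) at most $N\varepsilon+(k-1)w\kappa^N$. For the joint objective, use $K$ independent copies of $\Psi$. All energy excesses and penalties are nonnegative, so each obeys the stated bound. For NestedLoRA, (2) gives $0\le\lambda_k\le E_{\rm ref}-N\varepsilon$, and $E_{\rm ref}-\lambda_k$ is at most the minimum of (1). ∎

For NES-VMC, we must rule out that superpositions of product states lower the trace. The next lemma does this one spectator at a time.

**Lemma B.2 (Ritz sums of product states).** *Let $u_k\otimes t_k$, $k\le K$, be linearly independent, with $\|u_k\|=1$ and $e_k:=\langle u_k|hu_k\rangle$. Let $\mathsf M$ be the matrix of $h\otimes I$ in their Gram–Schmidt basis. If $\operatorname{tr}\mathsf M\le\Gamma/6$, then*

$$x:=\operatorname{tr}\mathsf M-\sum_ke_k\ge0,\qquad \|\mathsf M-\operatorname{diag}(e_k)\|_{\rm op}\le2\sqrt{\Gamma x}.$$

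*Proof.* Let $\phi$ be the ground state of $h$. Every unit vector in the span has energy below $\Gamma$, so $\langle\phi|\otimes I$ is injective on the span. Hence the $t_k$ are linearly independent. Let $\hat t_j$ be their Gram–Schmidt basis.

The $k$-th Gram–Schmidt vector of the products has the form $\sum_{j\le k}Q_{jk}\otimes\hat t_j$, with $Q_{kk}=c_ku_k$ and $0<c_k\le1$. Write $Q_{jk}=A_{jk}\phi+B_{jk}$ with $B_{jk}\perp\phi$. The scalar matrix $A$ and the vector-valued matrix $B$ are upper triangular, and

$$A^*A+B^*B=I,\qquad \|B\|_{\rm HS}^2\le\tfrac16,\qquad \|A^{-1}\|_{\rm op}^2\le\tfrac65 .$$

Let the subscripts $d$ and $o$ denote diagonal and strictly upper parts. Then

$$A=(A^*)^{-1}(I-B_d^*B_d)-(A^*)^{-1}(B^*B_o+B_o^*B_d).$$

The first term is lower triangular. Therefore

$$\|A_o\|_{\rm HS}^2\le\tfrac65\cdot\tfrac46\|B_o\|_{\rm HS}^2\le\|B_o\|_{\rm HS}^2 .$$

Put $X:=\sum_{j<k}\langle Q_{jk}|hQ_{jk}\rangle$, so that $\Gamma\|B_o\|_{\rm HS}^2\le X\le\Gamma/6$. Then

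$$\sum_k(1-c_k^2)=\|A_o\|_{\rm HS}^2+\|B_o\|_{\rm HS}^2\le2X/\Gamma\le\tfrac13 .$$

Since $c_k^2e_k\le\Gamma/6$, it follows that $e_k\le\Gamma/4$. Consequently

$$x=X-\sum_k(1-c_k^2)e_k\ge X/2\ge0 .$$

Finally, put $Q_0:=\operatorname{diag}(u_k)$. Then $\mathsf M=Q^*hQ$ and $\operatorname{diag}(e_k)=Q_0^*hQ_0$. Also,

$$\|h^{1/2}(Q-Q_0)\|_{\rm HS}^2=X+\sum_k(1-c_k)^2e_k\le\tfrac32X\le3x .$$

The two matrices thus differ in norm by at most $(\sqrt{\Gamma/6}+\sqrt{\Gamma/4})\sqrt{3x}\le2\sqrt{\Gamma x}$. ∎

*Proof of (b).* Choose $K$ disjoint groups of $n=\lfloor N/K\rfloor$ spectators. Let $\psi_k$ have molecular factor $a_1$, the factor $v$ on group $k$, and $u$ elsewhere. Each diagonal energy is $N\varepsilon$. For $k\ne\ell$, using $|\langle u|hv\rangle|\le\varepsilon$,

$$|\mathsf S_{k\ell}|\le s^{2n},\qquad|\mathsf H_{k\ell}|\le N\varepsilon s^{2n-1}.$$

The infimum is therefore at most $KN\varepsilon+e^{-cN}$.

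Now take any linearly independent tuple. In its Gram–Schmidt basis, the matrix of $H$ is $\mathsf M_A+\sum_i\mathsf M_i$, with all terms positive semidefinite. Put $x_i:=\operatorname{tr}\mathsf M_i-K\varepsilon$. If $\operatorname{tr}\mathsf M_i\le\Gamma/6$, Lemma B.2 gives $x_i\ge0$. Otherwise $x_i>\Gamma/12$. This proves the lower bound on the infimum.

If the objective is at most $KN\varepsilon+\zeta$, then $\operatorname{tr}\mathsf M_A+\sum_ix_i\le\zeta<\Gamma/12$. The lemma then applies to every spectator and gives $\|\mathsf M_i-\varepsilon I\|_{\rm op}\le x_i+2\sqrt{\Gamma x_i}$. By Cauchy–Schwarz,

$$\Big\|\mathsf M_A+\sum_i\mathsf M_i-N\varepsilon I\Big\|_{\rm op}\le\zeta+2\sqrt{\Gamma N\zeta}.\qquad∎$$

### B.3 Proof of Proposition 3.3

The helium ground state $\phi$ is simple, isolated and positive. Each $\mathcal M_n$ is preserved by simultaneous rotations of the two electrons. It is compact in the Sobolev space $H^2$, by dominated convergence, because the derivatives of (4) up to order two are bounded by $C_n(1+|\mathbf r_1|^{-1}+|\mathbf r_2|^{-1})e^{-|\mathbf r_1|-|\mathbf r_2|}$.

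*Density.* By [16, Theorem 4], one-hidden-layer tanh networks approximate any smooth compactly supported function, together with its gradient, in $L^2$ of any finite measure. Apply this to the measure with density $e^{-2|\mathbf r_1|-2|\mathbf r_2|}$. The $H^1$ closure of the functions (4) then contains every smooth compactly supported function that vanishes near $\{\mathbf r_1=0\}\cup\{\mathbf r_2=0\}$. These are dense in $H^1$, so $\varepsilon\to0$.

*Radial functions are inexact.* Call a function radial if it depends only on $|\mathbf r_1|$ and $|\mathbf r_2|$. If $\phi$ were radial, its eigenvalue equation would make $|\mathbf r_1-\mathbf r_2|^{-1}$ radial. So $\phi$ has a distance $\delta_0>0$ from this closed subspace. Every radial unit vector then has energy at least $\varepsilon_0:=\Gamma\delta_0^2$.

*Invariant networks are radial.* Suppose that (4) spans an invariant line. Since $SO(3)$ is connected and the function is real, the function itself is invariant. Merge and delete neurons until all $c_j$ and $w_j$ with $j\ge1$ are nonzero and the pairs $(w_j,b_j)$ are distinct up to sign.

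Put $\alpha_j(\mathbf x):=w_j\cdot z(\mathbf x)$ for $\mathbf x=(\mathbf r_1,\mathbf r_2)$. The coordinates of $z$ are linearly independent analytic functions on the connected set $\{\mathbf r_1\ne0,\mathbf r_2\ne0\}$. So, for $\mathbf x$ in an open dense set, the $\alpha_j(\mathbf x)$ are nonzero and the pairs $(\alpha_j(\mathbf x),b_j)$ are distinct up to sign. Invariance along the ray $t\mathbf x$ gives, for each rotation $O$,

$$\sum_jc_j\tanh(t\alpha_j(O\mathbf x)+b_j)=\sum_jc_j\tanh(t\alpha_j(\mathbf x)+b_j).$$

This holds for $t>0$, and hence for all real $t$ by analyticity.

Functions $\tanh(\alpha t+b)$ with $\alpha\ne0$, and with the pairs $(\alpha,b)$ distinct up to sign, are linearly independent [17]. For $O$ near the identity, $\alpha_j(O\mathbf x)$ therefore lies in the finite set $\{\pm\alpha_i(\mathbf x)\}$. By continuity it is constant in $O$ there.

Let $\mathbf w_j',\mathbf w_j''$ be the weights of $\mathbf r_1,\mathbf r_2$. Differentiating in $O$ gives $\mathbf r_1\times\mathbf w_j'+\mathbf r_2\times\mathbf w_j''=0$ on an open set. Hence $\mathbf w_j'=\mathbf w_j''=0$, and the network is radial.

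For large $n$, a minimizer has energy below $\varepsilon_0$, so its line is not invariant. It forms a tie with one of its rotations. ∎

### B.4 Proof of Theorem 3.4

Giving every state the label $e_1$ shows that $\mathcal D_N\subset\mathcal D_N'$.

For Haar-distributed $g$, the density matrix $\mathbb E|gu\rangle\langle gu|$ has norm one only if the line of $u$ is invariant. By compactness, its norm is at most some $\kappa_0<1$ throughout $\mathcal M$.

Take a tuple for the degenerate molecule, with labels $j_1,\dots,j_K$. For each label $j$ and spectator $i$, draw an independent Haar element $g_{ji}$. Remove the label from state $k$, and apply $g_{j_ki}$ to its $i$-th spectator. The result is a tuple for the original molecule.

Entries between states with equal labels are unchanged, because the same symmetry acts on both. Entries between states with different labels were zero. Each is now a sum of at most $(N+1)^2$ terms. Each term is bounded by a constant times a product of at least $N-2$ independent spectator overlaps, and each such overlap has expected modulus at most $\sqrt{\kappa_0}$.

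The expected total change is thus at most $CN^2\kappa_0^{(N-2)/2}$. Some choice of the $g_{ji}$ satisfies this bound. ∎

### B.5 Proof of Theorem 4.1

The proof uses two lemmas. Write $\tilde H:=H-E_1$ and $H_M:=\min(\tilde H,M)$. Since $M>\omega_K$, these operators have the same lowest $K$ eigenvalues. The first lemma removes the error of $\psi_0$ in the cells that the unitaries do not reach.

**Lemma B.3 (Removing the distant error).** *For $U_1,\dots,U_k\in\mathcal U$ with $k\le K$, there are unit vectors $z_1,\dots,z_k$ with the same Gram matrix as $U_1\psi_0,\dots,U_k\psi_0$, such that*

$$\|z_\ell-U_\ell\varphi_1\|^2\le2\eta,\qquad \big|E(U_\ell\psi_0)-E(\psi_0)-\langle z_\ell|H_Mz_\ell\rangle\big|\le7M\eta .$$

*Proof.* Let $Y=\bigcup_\ell Y(U_\ell)$. By (F1), there is a unit vector $\psi'=\varphi_1+\xi$ with $\rho_Y(\psi')=\rho_Y(\psi_0)$ and $\|\xi\|^2\le2\eta\le1$. Put $z_\ell:=U_\ell\psi'$. The operators $U_i^*U_\ell$ act on $Y$, so the Gram matrices agree.

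Fix $U=U_\ell$, and put $y:=U\varphi_1$ and $D:=\tilde H-H_M$.

*Energy tail.* We have $\tilde H^jy=\operatorname{ad}_H^j(U)\varphi_1$. An operator on $n$ cells fails to commute with at most $n\nu$ terms of $H$, and each commutator adds at most $\nu$ cells. For $j=\lceil\log_2(1/\eta)\rceil$, this gives

$$\|\tilde H^jy\|\le\prod_{i=0}^{j-1}2\nu(m+i\nu)\le(M/2)^j .$$

Since $(t-M)_+\le M^{1-j}t^j$ for $t\ge0$, we obtain $\|Dy\|\le M2^{-j}\le M\eta$.

*Energy difference.* The operator $A:=U^*HU-H$ acts on $Y$. It satisfies $\|A\|\le2m\nu\le M$ and $A\varphi_1=U^*\tilde Hy$. Therefore

$$E(U\psi_0)-E(\psi_0)=\langle\psi'|A\psi'\rangle=\langle y|\tilde Hy\rangle+2\operatorname{Re}\langle U\xi|\tilde Hy\rangle+\langle\xi|A\xi\rangle .$$

Subtracting $\langle z_\ell|H_Mz_\ell\rangle$, with $z_\ell=y+U\xi$, leaves

$$\operatorname{Re}\langle y+2U\xi|Dy\rangle+\langle\xi|A\xi\rangle-\langle U\xi|H_MU\xi\rangle .$$

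The three terms have modulus at most $3M\eta$, $2M\eta$ and $2M\eta$. ∎

The second lemma turns (F3) into bounds on the individual scales.

**Lemma B.4 (Nested scales).** *Let $B$ be as in (F3), with top eigenvalues $\mu_1+r,\dots,\mu_K+r$ for some $r\ge0$. Let unit vectors $z_\ell$ and numbers $\lambda_\ell$ satisfy*

$$0\le\lambda_\ell\le\Big(\langle z_\ell|Bz_\ell\rangle-\sum_{i<\ell}\lambda_i|\langle z_i|z_\ell\rangle|^2\Big)_+ .$$

*Then $\sum_{\ell\le k}\lambda_\ell^2\le\sum_{\ell\le k}(\mu_\ell+r)^2$ for each $k$. If also $\lambda_\ell\ge\mu_\ell-\Delta$ for all $\ell$, with $r\le\Delta\le\mu_K$, then $\lambda_k\le\mu_k+2K\Omega\Delta/\mu_K$.*

*Proof.* With $f_\ell=\sqrt{\lambda_\ell}\,z_\ell$, the left side of (F3) equals

$$\sum_{\ell\le k}\Big[\lambda_\ell^2-2\lambda_\ell\Big(\langle z_\ell|Bz_\ell\rangle-\sum_{i<\ell}\lambda_i|\langle z_i|z_\ell\rangle|^2\Big)\Big]\le-\sum_{\ell\le k}\lambda_\ell^2 .$$

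This proves the first claim. Subtracting the lower bounds for $\ell<k$ gives $\lambda_k^2\le(\mu_k+\Delta)^2+4(k-1)\Omega\Delta$. Hence $\lambda_k\le\mu_k+\Delta+2(k-1)\Omega\Delta/\mu_k$, which implies the second claim. ∎

*Proof of (a).* By Lemma B.3, the hypothesis of Lemma B.4 holds with $r=7M\eta$ and $B=\Omega+r-H_M$.

*Proof of (b).* By Lemma B.4, it suffices to show that $\lambda_k\ge\mu_k-\Delta$. Lemma B.3 gives $\lambda_\ell\le\Omega+7M\eta\le2\Omega$ for every $\ell$.

Choose a unit $\chi\in\operatorname{span}(\varphi_1,\dots,\varphi_k)$ orthogonal to $U_\ell\varphi_1$ for all $\ell<k$. Choose its phase and $U\in\mathcal U$ as in the definition of $\beta$. Apply Lemma B.3 to $U_1,\dots,U_{k-1},U$, and call the resulting vectors $z_1,\dots,z_{k-1},z$. Then

$$\langle z|H_Mz\rangle-\omega_k\overset{(i)}{\le}\langle z-\chi|(H_M-\omega_k)_+(z-\chi)\rangle\overset{(ii)}{\le}2\beta+4M\eta .$$

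- Step (i) uses $H_M-\omega_k\le(H_M-\omega_k)_+$ and $(H_M-\omega_k)_+\chi=0$.
- Step (ii) splits $z-\chi$ into $U\varphi_1-\chi$ and $z-U\varphi_1$. The operator is bounded by $\tilde H$ on the first part and by $M$ on the second.

For $\ell<k$, the choice of $\chi$ gives

$$|\langle z_\ell|z\rangle|\le\|z_\ell-U_\ell\varphi_1\|+\|z-\chi\|\le2\sqrt{2\eta}+\sqrt\beta .$$

The square of the right side is at most $16\eta+2\beta$. Since $U_k$ maximizes $q_k$,

$$\lambda_k\ge q_k(U\psi_0)\ge\Omega-(\omega_k+2\beta+11M\eta)-2K\Omega(16\eta+2\beta)=\mu_k-\Delta .\qquad∎$$

### B.6 Proof of Proposition 4.2

Let $X_\ell$ be the set of cells within distance $\ell$ of $X$. We use two standard locality estimates.

- *Lieb–Robinson localization* [18, 19]. For $A$ on $X$, the normalized partial trace $A_\ell(t)$ of $e^{itH}Ae^{-itH}$ onto $X_\ell$ has norm at most $\|A\|$. It approximates that operator to within $C|X|\|A\|e^{C|t|-c\ell}$.
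- *Exponential clustering* [19]. In a unique ground state with gap $\gamma$, operators $O$ on $Z$ and $B$ on $Z'$ satisfy $|\langle OB\rangle-\langle O\rangle\langle B\rangle|\le C|Z|\|O\|\|B\|e^{-c\operatorname{dist}(Z,Z')}$.

Let $\chi=\Pi A\varphi_1$ be a unit vector, with $\|A\|\le L$. Choose a Schwartz function $g$ such that $\int g(t)e^{itE}dt$ equals $1$ on $[0,\omega_K]$ and $0$ on $[\omega_K+\gamma,\infty)$. Its decay bounds can be taken to depend only on $\gamma$ and $\Omega$. Then

$$\chi=\int g(t)\,e^{itH}Ae^{-itH}\varphi_1\,dt .$$

Put $O:=\int g(t)A_\ell(t)\,dt$, so that $\|O\|\le C$. Splitting the integral where $|t|$ is a small multiple of $\ell$ gives $\|O\varphi_1-\chi\|\le C_j\ell^{-j}$ for every $j$.

Let $B$ act outside $X_{2\ell}$. It commutes with $O$, so clustering applied to $O^*O$ and $B$ gives

$$|\langle\chi|B\chi\rangle-\langle\varphi_1|B\varphi_1\rangle|\le C_j\ell^{-j}\|B\|.$$

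The reduced states of $\chi$ and $\varphi_1$ outside $X_{2\ell}$ are thus $C_j\ell^{-j}$-close in trace norm. By (F1) and (F2), some unitary $U$ on $X_{2\ell}$ satisfies $\|U\varphi_1-\chi\|^2\le C_j\ell^{-j}$.

Finally, $\|\tilde H(U\varphi_1-\chi)\|\le\|[H,U]\|+\Omega\le C\ell^d$. By Cauchy–Schwarz, one can take $\beta\le C_j\ell^{d-j/2}$. Since $j$ is arbitrary, the claim follows. ∎

### B.7 Proof of Proposition 4.3

The vectors $a\otimes u^{\otimes N}$ with $a\in\operatorname{span}(a_1,\dots,a_k)$ form a $k$-dimensional space. It contains a unit vector orthogonal to $\psi_1,\dots,\psi_{k-1}$, with energy at most $N\varepsilon+\omega_k$. Hence $\lambda_k\ge\mu_k$.

Outside a set of at most $Km$ spectators, all $K$ networks have the factor $u$. Replace these common factors by the exact spectator ground state, and call the results $z_1,\dots,z_K$. The Gram matrix is unchanged, and

$$E(\psi_k)-N\varepsilon\ge\langle z_k|Hz_k\rangle-Km\varepsilon .$$

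Lemma B.4, with $r=\Delta=Km\varepsilon$ and $B=\Omega+r-H$, gives the first claim.

For the second claim, choose randomly between the two tied states on $m$ fixed spectators, and keep $u$ on the others. These trial states are admissible, have energy $N\varepsilon$, and satisfy (6) with $m$ in place of $N$. Since $\lambda_\ell\le\Omega$, it follows that $\lambda_k\ge\Omega-K\Omega\kappa^m$. ∎
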